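\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\vc}{vec}

\title{Panel Models with Jumping Slopes and Gaussian Integrated Regressors:
Minimax Rates and Finite-Sample Attribution of Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fixed effects panel with a fixed number of units and $P$ integrated regressors. Slope $p$ jumps at most $S_p=o(T)$ times, at nonrandom dates and by nonrandom amounts that are otherwise unrestricted. The regressor increments follow a Gaussian vector autoregression and may enter the error through finitely many leads and lags. Let $N$ be the number of units, less one if there are time effects. Sort $R_p=S_p+1$ in decreasing order and put $R_q=1$ for $q>P$. For every slope that is allowed to jump, the minimax rate at a randomly chosen date is
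\[
T^{-1}\big(R_p+R_NR_{\max(p,N+1)}\big)^{1/2}.
\]
The estimator attaining it uses the bounds $S_q$ but not the dates. We also construct intervals that, at a prescribed finite-sample confidence level, all contain a jump of a named slope, whatever the other slopes do. For $P>N$ and sub-Gaussian errors, and after an initial fraction of the sample, they detect jumps at the optimal size up to a logarithmic factor. The lower bounds are proved for Gaussian errors.
\end{abstract}

\section{Introduction}

Long-run relations are estimated on long samples, in which some parameters change often and others hardly at all. One would like to know which slope changed, when it changed, and how accurately each slope can still be estimated. For units $i=1,\dots,n$ and dates $t=1,\dots,T$, Bada et al.\ (2022) consider
\begin{equation}\label{model}
Y_{it}=\alpha_i+\theta_t+\sum_{p=1}^PX_{it,p}\beta_{t,p}+e_{it},
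\end{equation}
where each $\beta_{\cdot,p}$ is a step function with its own jump dates. Their theory requires regressors with bounded moments. It recovers the dates when $n\to\infty$, and for fixed $n$ it gives consistency when the number of jumps is fixed. Their Remark 6 suggests that the approach carries over to cointegrated panels, generally with faster rates.

This paper treats the cointegrated case with $n$ fixed, growing numbers of jumps, and no restriction on their spacing or size. Put $N=n-1$, or $N=n$ if there are no time effects. Over a short period integrated regressors are nearly constant relative to their levels. The levels therefore reveal only $N$ linear combinations of the slopes. The remaining combinations must be learned from the increments, and there the jumps of one slope interfere with the estimation of the others.

We make three contributions. They assume nonrandom slope paths, Gaussian autoregressive increments with unknown parameters, and endogeneity through finitely many leads and lags. No external instruments are used.

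First, Theorem \ref{t1} gives the minimax rate, at a randomly chosen date, of every slope that is allowed to jump. For $P\le N$, a slope with at most $R_p=o(T)$ regimes has the rate $\sqrt{R_p}/T$ of a one-regressor model. For $P>N$, the $N-1$ least stable slopes do no harm to the others, but the number of regimes of the $N$th enters all the rates. Not knowing the dates costs nothing in the rate.

Second, Theorem \ref{t2} gives simultaneous tests of the constancy of each single slope on each interval. They are valid in finite samples even if all other slopes change at every date.

Third, for $P>N$ and sub-Gaussian errors, Theorem \ref{t3} shows that these tests are nearly optimal after an initial fraction of the sample. Suppose that a jump separates regimes of length $M\le T^a$, $a<1$, and that the other slopes may jump $s$ times nearby, where $\log T\le s$ and $M/s$ is large. The smallest attributable jump then has order $\sqrt{s\log T}/M$. If $\max_pS_p=o(T/\log T)$, the tests also yield an estimator that needs no bound on any number of jumps. It is minimax up to a factor $\log T$ for all but the $N$ least stable slopes.

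Bai, Lumsdaine and Stock (1998) and Kejriwal and Perron (2008) estimate a fixed number of breaks in cointegrated models. Oka and Perron (2018) let groups of parameters break at different dates, again finitely often. The group lasso of Schweikert (2022) assumes common dates, regimes of length proportional to $T$, and jump sizes bounded away from zero. In panels, Qian and Su (2016) treat common breaks and Kaddoura (2025) treats coefficient-specific breaks, both with $n\to\infty$. The local collinearity of integrated regressors was identified by Phillips, Li and Gao (2017) in kernel estimation of smooth coefficients. We know of no published minimax rate for growing numbers of coefficient-specific jumps with integrated regressors, nor of a published finite-sample test like that of Theorem \ref{t2}.

Our main device is a local instrumental variable estimator whose error is exactly symmetric, even on intervals with undetected jumps of other slopes. Such jumps then add noise but no bias. Adapting step-function contrasts to the regressors is the idea of Bada et al.\ (2022). Basing inference on the randomness of a regressor follows Cand\`es et al.\ (2018), and removing its unknown parameters by conditioning follows Huang and Janson (2020). We pass from local tests to significant intervals as in Frick, Munk and Sieling (2014) and Fryzlewicz (2024).

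Section \ref{s2} presents the estimator and the minimax rates. Section \ref{s3} treats the detection of jumps, and Section \ref{s4} concludes. All proofs are in the Appendix.

\section{Setup and Estimation Procedure}\label{s2}

\subsection{Model}

If time effects are present, we remove them by taking $n-1$ orthonormal cross-sectional contrasts. Model \eqref{model} becomes
\begin{equation}\label{red}
Y_t=\alpha+X_t\beta_t+e_t,\qquad Y_t\in\mathbb R^N,\quad X_t\in\mathbb R^{N\times P},
\end{equation}
with $N\ge1$ and $P$ fixed. The vector $\alpha$ and the path $\beta$ are nonrandom and unbounded. We write $X_{t,q}$ for column $q$, $X_{t,A}$ for a set of columns, $x_t=X_t/\sqrt T$, and $\iota_i$ for the $i$th unit vector of $\mathbb R^N$. The integer $L$ is a known bound on the lag orders in Section \ref{ass}.

Slope $p$ jumps at $t$ if $\beta_{t+1,p}\ne\beta_{t,p}$. An interval contains this jump if it contains both $t$ and $t+1$. Let $\mathcal B$ be the set of $(\alpha,\beta)$ in which each slope $p$ has at most $S_p$ jumps. Put $R_p=S_p+1$, label the regressors so that $R_1\ge\dots\ge R_P$, and put $R_q=1$ for $q>P$.

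Our constructions take $P>N$. If $P\le N$, we first append $N+1-P$ columns of independent simulated Gaussian random walks, whose slopes are zero.

\subsection{Structure Adapted Contrasts}\label{con}

Fix a target slope $p$, a row $i\le N$, a set $A$ of $N-1$ regressors, and an integer $\ell\ge\max(L,1)$. The set $A$ may contain $p$. Put
\[
m_0=(2L+1)NP,\qquad J=N+P+(N+1)m_0 .
\]
A \emph{block} consists of $(4J+7)\ell$ consecutive dates. It is divided into \emph{plateaus} $0,\dots,J+1$ of $3\ell$ dates, separated by \emph{ramps} $1,\dots,J+1$ of $\ell$ dates. Ramp $j$ precedes plateau $j$. The middle third of a plateau is its \emph{core}.

We first isolate a part of regressor $p$ whose sign is random. Let $z_j$ be the sum over ramp $j$ of entry $(i,p)$ of $\Delta X_t$. Let $G$ be the $(J+1)\times m_0$ matrix whose $j$th row contains the constant $1$, the sums over ramp $j$ of the other $NP-1$ entries, and the $L$ increments on each side of that ramp. Let $\Pi$ project onto the orthogonal complement of the columns of $G$, and put
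\[
\xi=\Pi z,\qquad \chi_j=\xi_1+\dots+\xi_j\quad(j=1,\dots,J).
\]
For $t$ in plateau $j\in\{1,\dots,J\}$, let $X_t^\circ$ be $X_t$ with $\chi_j$ subtracted from entry $(i,p)$. Define $w_t\in\mathbb R^N$ by
\[
w_t'y=\det[X^\circ_{t,A}/\sqrt T,\;y]\quad\text{for all }y\in\mathbb R^N.
\]
Then $w_t'X^\circ_{t,A}=0$. The columns of $X_t-X_t^\circ$ are multiples of $\iota_i$, so
\[
w_t'\iota_i=W(x_t),\qquad\text{where } W(x)=\det[x_A,\iota_i].
\]
For $N=1$ we simply have $w_t=W=1$.

For $\psi\in\mathbb R^J$ and a sequence $f_t$, write
$\langle f_t\rangle=\sum_{j=1}^J\psi_j\,\ell^{-1}\sum_{t\in\text{core }j}f_t$.
We choose a unit vector $\psi$ that consists of the first $J$ partial sums of some vector in the range of $\Pi$ and satisfies
\begin{equation}\label{orth}
\langle w_t\rangle=0,\qquad \langle w_t'X_t^\circ\rangle=0,\qquad
\langle w_t\vc(\Delta X_{t+j})'\rangle=0\quad(|j|\le L).
\end{equation}
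Such a vector exists. The entries of a vector in the range of $\Pi$ sum to zero, so the partial sums form a space of dimension at least $J+1-m_0$, while \eqref{orth} has $J-m_0$ linear equations. We select $\psi$ by a fixed measurable rule from $G$ and the coefficients of these equations.

The block estimator and its weights are
\[
V=\frac{\langle w_t'Y_t\rangle}{D},\qquad D=\langle w_t'X_{t,p}\rangle,\qquad
\kappa_t=\frac{\psi_j\chi_jW(x_t)}{\ell D}\quad(t\in\text{core }j).
\]
Blocks with $D=0$ are omitted from all sums.

\subsection{Estimation of $\beta_t$}\label{est}

Let $\Psi(y)=\max(-1,\min(1,y))$. Given a scale $b>0$, let $\Loc_k(y_k)$ be the smallest zero of $y\mapsto\sum_k\Psi((y_k-y)/b)$. This is the location estimator of Huber (1964).

To estimate $\beta_{\tau,p}$, take a large constant $\Lambda$ and a small constant $\delta$, and put
\[
q^*=\max(p,N+1),\quad M=\lfloor\delta T/R_{q^*}\rfloor,\quad
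\ell=\lfloor\delta^2T/R_N\rfloor,\quad b=2\Lambda^2/\ell .
\]
Fill $I=[\tau,\tau+M)$ with $\nu=\lfloor M/((4J+7)\ell)\rfloor$ consecutive blocks. Use $i=1$ and $A=\{1,\dots,N-1\}$, and let $B=\{1,\dots,N\}$. Write $V_{k,q}$ and $\kappa^{k,q}_t$ for block $k$ and target $q$. A block is \emph{retained} for a target if $|D|\ge\sqrt\ell/\Lambda$ and $|\chi|\le\Lambda\sqrt\ell$. Below, $\Loc$ runs over retained blocks.

\begin{enumerate}
\item For $q\ge q^*$ put $\hat c_q=\Loc_k(V_{k,q})$. If $p>N$, put $\hat\beta_{\tau,p}=\hat c_p$ and stop.
\item Let $Z_t(\tilde\alpha)=X_{t,B}^{-1}(Y_t-\tilde\alpha-\sum_{q>N}X_{t,q}\hat c_q)$. Let $\hat\alpha$ solve
\begin{equation}\label{alpha}
\Loc_k\Big(\sum_t\kappa_t^{k,q}Z_{t,q}(\hat\alpha)-V_{k,q}\Big)=0,\qquad q=1,\dots,N.
\end{equation}
\item Let $\hat\beta_{\tau,p}$ be the mean of $Z_{t,p}(\hat\alpha)$ over the first $\lfloor\delta T/R_p\rfloor$ dates of $I$.
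\end{enumerate}
If a step is undefined, put $\hat\beta_{\tau,p}=0$. In \eqref{alpha} the path of slope $q$ cancels exactly, however often it jumps.

\subsection{Assumptions and Main Asymptotic Results}\label{ass}

Constants $c,C>0$ may change from line to line. They may depend on $N$, $P$, $L$, the parameters in the assumptions, and fixed quantities such as an error probability $\eta$. They never depend on $T$, $\alpha$ or $\beta$.

\paragraph{Assumption A (regressors).}
$X_0=0$, and $(\vc\Delta X_t)_{t\in\mathbb Z}$ is a stable, stationary, mean-zero Gaussian vector autoregression of order at most $L$ with nonsingular innovation covariance.

\paragraph{Assumption B (errors).}
\begin{itemize}
\item[(i)] $e_t=\sum_{|j|\le L}\Gamma_j\vc\Delta X_{t+j}+u_t$, where the process $u$ is independent of the regressors.
\item[(ii)] $E(\sum_tf_t'u_t)^2\le C_u\sum_t|f_t|^2$ for all nonrandom $f_t$.
\end{itemize}

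\paragraph{Assumption B$^\star$.}
Assumption B(i) holds, and $E\exp(\sum_tf_t'u_t)\le\exp(C_u\sum_t|f_t|^2/2)$ for all nonrandom $f_t$.

\paragraph{Discussion of assumptions.}
Assumption A allows unknown correlation across dates, units and regressors. It excludes cointegration among the regressors. Assumption B(i) is the leads-and-lags form of endogeneity of Saikkonen (1991) and Stock and Watson (1993). Assumption B(ii) allows heteroscedasticity, dependence and heavy tails, and is implied by B$^\star$.

\begin{lemma}[Symmetry]\label{l1}
Suppose Assumptions A and B(i) hold. Take disjoint blocks $k=1,\dots,\nu$ with the same $(p,i,A,\ell)$. For every path $\beta$, and whenever $D_k\neq0$,
\[
V_k=\sum_t\kappa^k_t\beta_{t,p}+a_k,\qquad\sum_t\kappa^k_t=1,
\]
where the errors $a_k$ have the following properties.
\begin{itemize}
\item[(i)] They are independent and symmetric about zero, conditionally on a $\sigma$-field that determines all $\kappa^k_t$, $|D_k|$ and $|\chi^k|$.
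\item[(ii)] If no slope outside $A$ jumps in block $k$, then $a_k=\langle w_t'u_t\rangle/D_k$.
\end{itemize}
\end{lemma}

We measure accuracy by the expected fraction of dates at which the error exceeds $\varepsilon$:
\[
\mathcal R_p(\hat\beta,\varepsilon)=\sup_{(\alpha,\beta)\in\mathcal B}\;
\frac1T\sum_{t=1}^T\Pr\big(|\hat\beta_{t,p}-\beta_{t,p}|>\varepsilon\big).
\]

\begin{theorem}[Minimax rates]\label{t1}
Suppose Assumptions A and B hold and $R_1=o(T)$. Put
\[
\varepsilon_p=\frac1T\sqrt{R_p+R_NR_{\max(p,N+1)}} .
\]
\begin{itemize}
\item[(i)] For every $\eta>0$ there are $\Lambda,\delta,C$ such that the estimator of Section \ref{est} satisfies $\limsup_T\mathcal R_p(\hat\beta,C\varepsilon_p)\le\eta$.
\item[(ii)] Suppose that $S_p\ge1$ and that the $e_t$ are i.i.d.\ standard normal vectors independent of the regressors. Then $\liminf_T\inf_{\hat\beta}\mathcal R_p(\hat\beta,c\varepsilon_p)\ge c$ for some $c>0$. This remains true for estimators that are told all jump dates.
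\end{itemize}
\end{theorem}

If all slopes have $R\ge2$ regimes, the rate is $\sqrt R/T$ for $P\le N$ and $R/T$ for $P>N$. With time effects, the faster rate thus starts exactly at $n=P+1$ units. For a second example, let $P=2$, $R_1=\lfloor\sqrt T\rfloor$ and $R_2=2$. With $N=1$, the second slope has the rate $T^{-3/4}$ although it jumps only once. One more unit restores the rate $T^{-1}$.

\begin{rmk}\label{mse}
Mean squared error is not a usable criterion in this class. In the setting of part (ii), if also $S_{N+1}\ge1$, every estimator of $\beta_{T,p}$ has infinite worst-case mean squared error.
\end{rmk}

When jumps are less frequent, the upper bound holds under other assumptions too.

\begin{proposition}\label{p1}
Theorem \ref{t1}(i) remains true after either of the following changes.
\begin{itemize}
\item[(a)] The increments are i.i.d.\ with mean zero and nonsingular covariance $\Sigma$, a sum of $\ell$ of them is within $C\ell^{-1/2}$ of $\mathcal N(0,\ell\Sigma)$ in total variation, and $R_N^2=O(TR_{\max(p,N+1)})$.
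\item[(b)] The sum in B(i) runs over all $j\in\mathbb Z$, the $\Gamma_j$ decay geometrically, and $R_N\log T=o(T)$.
\end{itemize}
\end{proposition}

A density and finite moments of all orders suffice for the total variation bound in (a); see Bally and Caramellino (2016).

\section{Inference on the Jumps}\label{s3}

\subsection{Finite-Sample Confidence Sets}

A \emph{configuration} consists of $(p,i,A,\ell)$, a run of $\nu\ge1$ consecutive blocks in $\{1,\dots,T\}$, and a scale $b\in[1/T,T]$ that is an integer power of two. Their number $K$ is $O(T^4)$. Fix $\eta\in(0,1)$. A configuration \emph{accepts} $y\in\mathbb R$ if
\[
\Big|\sum_k\Psi\big((V_k-y)/b\big)\Big|\le\sqrt{2\nu\log(2K/\eta)} .
\]
For an interval $I$, let $\mathcal C_p(I)$ be the set of $y$ accepted by all configurations with target $p$ whose blocks lie in $I$. Call $I$ \emph{significant for $p$} if $\mathcal C_p(I)$ is empty. Let $\tilde S_p$ be the largest number of disjoint intervals significant for $p$. These objects require only $L$ and $\eta$ as inputs.

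\begin{theorem}[Attribution of jumps]\label{t2}
Suppose Assumptions A and B(i) hold. For every $T$, every $\alpha$ and every nonrandom path $\beta$, the following holds with probability at least $1-\eta$. For all $p$ and all intervals $I$ on which slope $p$ is constant, $\mathcal C_p(I)$ contains its value. In particular, every interval significant for $p$ contains a jump of slope $p$, and $\tilde S_p$ is at most the number of its jumps.
\end{theorem}

No moments of $u$ are needed, and its serial dependence is arbitrary.

\subsection{Detecting the Jump Locations}

\begin{theorem}[Detection boundary]\label{t3}
Suppose Assumption A holds.
\begin{itemize}
\item[(i)] Suppose Assumption B$^\star$ holds, and fix $c_1>0$. There is $C$ such that, for large $T$ and every $(\alpha,\beta)$, with probability at least $1-3\eta$, all intervals $I=(\tau-M,\tau+M]\subset[c_1T,T]$ of the following kind are significant for $p$. The only jump of slope $p$ in $I$ is at $\tau$ and has size $\zeta$. All but at most $N-1$ of the other slopes have at most $s$ jumps in $I$. Finally,
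\begin{equation}\label{snr}
M\ge C(s+\log T),\qquad|\zeta|\ge\frac{C\sqrt{(s+\log T)\log T}}{M}.
\end{equation}
If the jumps of slope $p$ are centres of disjoint intervals of this kind, then on the same event $\tilde S_p$ equals their number.
\item[(ii)] Let $P>N$, let the errors be as in Theorem \ref{t1}(ii), and take integers $1\le s\le M\le T^a$ with $a<1$ fixed. Let each slope other than $p$ be restricted only by having at most $s$ jumps in any $2M$ consecutive dates. Consider testing $\beta_{\cdot,p}=0$ against $\beta_{\cdot,p}=\zeta\mathbf 1_I$, where $I\subset(T/2,T-M]$ is an unknown interval of at least $M$ dates. For every $\eta>0$ there is $c>0$ such that, if
\[
|\zeta|\le c\sqrt{s\log T}/M
\]
and $T$ is large, the two worst-case error probabilities of any test sum to at least $1-\eta$.
\end{itemize}
\end{theorem}

The two bounds on $\zeta$ agree up to a constant when $s\ge\log T$, and up to a factor of order $\sqrt{\log T}$ otherwise. Part (i) does not require the jumps of the other slopes to be detectable or separated. It also locates each jump, since it applies to the smallest $M$ satisfying \eqref{snr}.

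\subsection{Estimation with Unknown Numbers of Jumps}

Let $\tilde\beta_{t,p}$ be the point of $\mathcal C_p([t,t'])$ closest to zero, where $t'\le T$ is the last date for which this set is nonempty. This is the intersection rule of Goldenshluger and Nemirovski (1997).

\begin{corollary}\label{c1}
Suppose Assumptions A and B$^\star$ hold and $R_1\log T=o(T)$. If $R_p=O(R_{N+1})$, and in particular if $p>N$, then for some $C$
\[
\limsup_T\mathcal R_p(\tilde\beta,C\varepsilon_p\log T)\le(P+6)\eta ,
\]
where $P$ includes any appended columns.
\end{corollary}

\section{Conclusion}\label{s4}

Under the assumptions above, the number of units determines which unstable slopes affect the accuracy of the others. A jump can be attributed to its slope at a controlled finite-sample level without estimating the other slopes.

Three questions remain open. The lower bound of Theorem \ref{t1} does not cover a slope known to be constant over the whole sample. Corollary \ref{c1} does not cover slopes with $R_p/R_{N+1}\to\infty$. Finite-sample validity rests on Gaussian regressors. In addition, our blocks are long and our constants are not optimized, so we make no claim about power in short samples.

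\appendix
\section{Proofs}

Under Assumption A, the spectral density of the increments is bounded above and away from zero. Hence the variance of a linear combination of increments is comparable to the squared norm of its coefficients. Also, $x_{\lfloor T\cdot\rfloor}$ converges weakly to a Brownian motion with nonsingular covariance (Phillips and Solo, 1992). We call this the invariance principle.

\subsection{Proofs of Lemma \ref{l1} and Theorem \ref{t2}}

Condition on $u$ and on all increments outside the ramps. Ramps are separated by at least $L$ dates, so by the Markov property they are conditionally independent. Each vector of ramp sums is Gaussian, with a mean that is linear in the $L$ increments on either side. By stationarity, the coefficients of this mean and the covariance are the same for all ramps.

Condition further on the ramp sums of all entries except $(i,p)$. In each block $z$ is then $\mathcal N(G\gamma,\varsigma^2\mathrm{Id})$ for some $\gamma$ and $\varsigma$. Subtracting conditioning variables from $z_j$ leaves its $\ell$ unit coefficients unchanged, so $c\ell\le\varsigma^2\le C\ell$. Let $\mathcal G$ be generated by these conditioning variables and the vectors $z-\xi$ of all blocks. Given $\mathcal G$,
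\begin{equation}\label{xi}
\text{the vectors }\xi^k\text{ are independent and }\xi^k\sim\mathcal N(0,\varsigma^2\Pi_k).
\end{equation}

The entries of each $\xi^k$ sum to zero, so they do not affect $X_t$ after block $k$. Hence $X_t^\circ$, $w_t$, $W(x_t)$ and $\psi$ are $\mathcal G$-measurable. So is $e_t$ on the cores, because $\ell\ge L$. On core $j$,
\[
w_t'Y_t=w_t'\alpha+w_t'X_t^\circ\beta_t+\chi_jW(x_t)\beta_{t,p}+w_t'e_t .
\]
By \eqref{orth}, $D=\langle\chi_jW(x_t)\rangle$, and the representation in the lemma holds with
\[
a=U/D,\qquad U=\langle w_t'X_t^\circ\beta_t\rangle+\langle w_t'u_t\rangle .
\]
Here $U$ is $\mathcal G$-measurable. Replacing $\xi^k$ by $-\xi^k$ changes the signs of $D_k$ and $\chi^k$, and leaves $\kappa^k$ and all other blocks unchanged. Conditioning on $\mathcal G$ and the unordered pairs $\{\xi^k,-\xi^k\}$ proves (i). For (ii), the slopes in $A$ drop out of $U$ because $w_t'X^\circ_{t,A}=0$, and constant slopes drop out by \eqref{orth}.

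If slope $p$ equals $y$ on all blocks of a configuration, then $V_k-y=a_k$. By (i) and Hoeffding's inequality, $y$ is rejected with probability at most $\eta/K$. A union bound proves Theorem \ref{t2}. \qed

\subsection{Auxiliary Results}

The function $\Psi$ is nondecreasing and has slope one on $[-1,1]$. Thus, if at least $\nu/2$ of the numbers $a_k$ satisfy $|a_k|\le b/2$, then
\begin{equation}\label{slope}
\pm\sum_k\Big[\Psi\Big(\frac{a_k}b\Big)-\Psi\Big(\frac{a_k\mp y}b\Big)\Big]\ge\frac{\nu y}{2b},
\qquad0\le y\le b/2 .
\end{equation}

Call a block \emph{regular} if $|D|\ge\sqrt\ell/\Lambda$, $|\chi|\le\Lambda\sqrt\ell$ and $|\langle w_t'u_t\rangle|\le\Lambda/\sqrt\ell$. By Lemma \ref{l1}(ii), a regular block in which no slope outside $A$ jumps has $|a_k|\le\Lambda^2/\ell$.

\begin{lemma}\label{l2}
Suppose Assumptions A and B hold. For $c_0,\eta\in(0,1)$ there are $\omega>0$ and $\Lambda\ge1$ with the following property. Take $\nu$ consecutive blocks. Let $\Omega$ be the event that, throughout these blocks, $|x_t|\le1/c_0$, $|W(x_t)|\ge c_0$, and $W(x_t)$ varies by at most $\omega$. Then
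\[
\Pr(\Omega,\ \text{fewer than }3\nu/4\text{ blocks are regular})\le\eta .
\]
Under Assumption B$^\star$ this probability is also at most $2e^{-\nu/128}$.
\end{lemma}

\begin{proof}
Let $F$ be the partial sum matrix, so that $\chi=F\xi$ and $\psi=Fy$ with $y=\Pi y$. The entries of $y$ are the successive differences of $(0,\psi',0)$, so $|y|\le2$. Therefore $1=(\Pi F'\psi)'y\le2|\Pi F'\psi|$. By \eqref{xi}, given $\mathcal G$, the variable $\psi'\chi$ is centred normal with variance at least $c\ell$, and $|\chi|^2$ has mean at most $C\ell$. Choose $\Lambda_1$ so that
\begin{equation}\label{chi}
|\psi'\chi|\ge\sqrt\ell/\Lambda_1\quad\text{and}\quad|\chi|\le\Lambda_1\sqrt\ell
\end{equation}
hold with conditional probability at least $1-\eta/16$. The probability that \eqref{chi} fails in more than $\nu/8$ blocks is at most $\eta/2$ by Markov's inequality, and at most $e^{-\nu/128}$ by Hoeffding's.

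Put $\omega=c_0/(2\Lambda_1^2)$. On $\Omega$, a block satisfying \eqref{chi} has
\[
|D|\ge c_0|\psi'\chi|-\omega|\chi|\ge c_0\sqrt\ell/(2\Lambda_1),
\]
and $|w_t|\le C$ on its cores. Now condition on the regressors. For these blocks, the variables $n_k=\sqrt\ell\langle w_t'u_t\rangle$ are linear forms in $u$ with disjoint supports and coefficient vectors of bounded norm. By B(ii), more than $\nu/8$ of them exceed $\Lambda$ in absolute value with probability at most $C/\Lambda^2$. Under B$^\star$, a union bound over signs gives
$\Pr(\sum_k|n_k|>\Lambda\nu/8)\le2^\nu e^{-c\Lambda^2\nu}$.
Take $\Lambda\ge2\Lambda_1/c_0$ large enough.
\end{proof}

\begin{lemma}\label{l3}
Suppose Assumptions A and B hold. If $f:\mathbb R^{N\times P}\to\mathbb R^N$ is bounded and Lipschitz, then $E|\sum_{t\in I}f(x_t)'e_t|\le C_f\sqrt{|I|}$ for every interval $I\subset[1,T]$.
\end{lemma}

\begin{proof}
For the part $u_t$, condition on the regressors and use B(ii). The rest of $e_t$ is $\sum_{j\in\mathbb Z}\Theta_jv_{t+j}$, where the $v_t$ are the innovations of the autoregression and $\Theta_j$ decays geometrically. In the term with index $j$, replace $x_t$ by $x_{\max(0,t-|j|-1)}$. By the Cauchy--Schwarz inequality, this changes the sum by at most $C|\Theta_j||I|\sqrt{(1+|j|)/T}$ in mean. The new summands are martingale differences in $t$, so their sum has mean absolute value at most $C|\Theta_j|\sqrt{|I|}$. Sum over $j$ and use $|I|\le T$.
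\end{proof}

\subsection{Proof of Theorem \ref{t1}(i)}

Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the data. We discard a number of events that depends only on $N$ and $P$. Each has probability at most $\eta$ for large $T$, which suffices since $\eta$ is arbitrary. Constants $C$ in this proof do not depend on $\delta$.

\emph{Choice of constants.} The functions $W(x)$ and $\det x_B$ are nonzero polynomials. By the invariance principle there is $c_0$ such that, outside a discarded event,
\[
|x_\tau|\le1/(2c_0),\qquad|W(x_\tau)|\ge2c_0,\qquad|\det x_{\tau,B}|\ge2c_0 .
\]
Take $\omega$ and $\Lambda$ from Lemma \ref{l2}, and then take $\delta$ small. Outside further discarded events, $I\subset[1,T]$ and $\max_{t\in I}|x_t-x_\tau|\le C\sqrt\delta$. Hence $\Omega$ holds, and for $t\in I$ the matrix $x_t$ stays in the compact set
\[
\mathcal K=\{x:|x|\le1/c_0,\ |\det x_B|\ge c_0\}.
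\]
Also $\ell\to\infty$ and $\nu\ge c/\delta$. Put $\rho=b/\sqrt\nu$. Then
\begin{equation}\label{rho}
(T\ell)^{-1/2}\le\rho\le C(\ell M)^{-1/2}\le C\delta^{-3/2}\sqrt{R_NR_{q^*}}/T .
\end{equation}

\emph{Jumps.} An interval of $m$ dates at a fixed offset from $\tau$ contains a jump of slope $q$ with probability at most $S_qm/T$. The expected fraction of blocks containing a jump of some slope $q\ge N$ is therefore at most $C\delta^2$. We may assume that this fraction is at most $1/4$. Likewise, we may assume that all slopes $q\ge q^*$ are constant on $I$, and that slope $p$ is constant on the first $\lfloor\delta T/R_p\rfloor$ dates of $I$.

\emph{Location estimates.} Apply Lemma \ref{l2} conditionally on $\tau$. We may assume that, for each target $q$, at least $\nu/2$ blocks are retained and have $|a_{k,q}|\le b/2$. By Lemma \ref{l1}(i) and Chebyshev's inequality, we may also assume that the sum of $\Psi(a_{k,q}/b)$ over retained blocks is at most $\sqrt{\nu/\eta}$ in absolute value. Since $\Psi$ is odd and $1$-Lipschitz, \eqref{slope} gives, for arbitrary numbers $r_k$,
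\begin{equation}\label{loc}
|\Loc_k(r_k\pm a_{k,q})|\le\frac{2\rho}{\sqrt\eta}+\frac2\nu\sum_k|r_k|,
\end{equation}
provided that the right side is less than $b/2$. In both applications below it is at most $C\rho\le C\sqrt\delta\,b$, so this condition holds.

\emph{Step 1.} For $q\ge q^*$ we have $V_{k,q}=\beta_{\tau,q}+a_{k,q}$. Thus $|\hat c_q-\beta_{\tau,q}|\le C\rho$ by \eqref{loc}. With \eqref{rho}, this proves the result for $p>N$.

\emph{Step 2.} Let $p\le N$. Put $H_t=X_{t,B}^{-1}X_{\tau,B}$ and $y=X_{\tau,B}^{-1}(\alpha-\tilde\alpha)$. By Step 1, on $I$,
\begin{equation}\label{Z}
Z_t(\tilde\alpha)=\beta_{t,B}+H_ty+X_{t,B}^{-1}e_t+\varrho_t,\qquad|\varrho_t|\le C\rho .
\end{equation}
Equations \eqref{alpha} become
\[
\Loc_k(g_{k,q}'y+r_{k,q}-a_{k,q})=0,\qquad q=1,\dots,N,
\]
where $g_{k,q}'=\sum_t\kappa_t^{k,q}\iota_q'H_t$ and $r_{k,q}=\sum_t\kappa_t^{k,q}\iota_q'(X_{t,B}^{-1}e_t+\varrho_t)$.

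In a retained block $\sum_j|\psi_j\chi_j/D|\le\Lambda^2$, so $\sum_t|\kappa_t|\le C$. Since $\sum_t\kappa_t=1$ and $|H_t-\mathrm{Id}|\le C\sqrt\delta$, we get $\|g_{k,q}-\iota_q\|_1\le1/2$. Moreover,
\[
|r_{k,q}|\le C\rho+\frac{\Lambda^2}{\ell\sqrt T}\sum_{j=1}^J
\Big|\sum_{t\in\text{core }j}W(x_t)\iota_q'x_{t,B}^{-1}e_t\Big| .
\]
On $\mathcal K$, the function $W(x)\iota_q'x_B^{-1}$ agrees with a bounded Lipschitz function. Lemma \ref{l3}, Markov's inequality and \eqref{rho} therefore give $\nu^{-1}\sum_k|r_{k,q}|\le C\rho$ outside a discarded event.

The functional $\Loc$ is monotone and translation equivariant, hence $1$-Lipschitz in the maximum norm. So
\[
y\mapsto\Big(-\Loc_k\big((g_{k,q}-\iota_q)'y+r_{k,q}-a_{k,q}\big)\Big)_{q\le N}
\]
is a contraction with constant $1/2$. Its fixed point $\hat y$ corresponds to the unique solution of \eqref{alpha}. Its value at zero has norm at most $C\rho$ by \eqref{loc}, so $|\hat y|\le C\rho$.

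\emph{Step 3.} Average \eqref{Z} at $\hat y$ over the first $\lfloor\delta T/R_p\rfloor$ dates, and apply Lemma \ref{l3} to the error term. Outside a discarded event,
\[
|\hat\beta_{\tau,p}-\beta_{\tau,p}|\le C\rho+C\delta^{-1/2}\sqrt{R_p}/T\le C\delta^{-3/2}\varepsilon_p .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{p1}}

(a) The invariance principle and Lemma \ref{l3} need only second moments. Condition on $u$, on all increments before a block, and on its plateau increments. The block statistics then depend only on the ramp sums, whose joint law is within $C\ell^{-1/2}$ of the Gaussian one. Thus the failure probability of \eqref{chi} changes by $o(1)$, and the first bound of Lemma \ref{l2} changes by $o(1)$.

The map $z\mapsto z-2\Pi z$ preserves the Gaussian law and reverses the sign of the bounded variable $\Psi(a_k/b)\mathbf 1\{k\text{ retained}\}$. The conditional mean of this variable is therefore $O(\ell^{-1/2})$. After subtracting conditional means we have martingale differences, so the sum over blocks is at most $\sqrt{\nu/\eta}+C\nu\ell^{-1/2}$ in absolute value with probability at least $1-\eta$. The preceding proof now applies with $\rho+b\ell^{-1/2}$ in place of $\rho$. The added term is $o(b)$, and it is $O((R_N/T)^{3/2})=O(\varepsilon_p)$.

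(b) The proof of Lemma \ref{l3} is unchanged and holds uniformly over truncations of the lag sum. Include the terms with $L<|j|\le\ell$ in $U$. On the cores they involve only plateau increments, so $U$ remains $\mathcal G$-measurable and Lemma \ref{l1}(i) persists. Include them also with $u_t$ in the definition of a regular block. By multilinearity, $w_t=f_1(x_t)+\chi_jT^{-1/2}f_2(x_t)$ for fixed polynomial maps $f_1,f_2$. Lemma \ref{l3} and Markov's inequality thus give the first bound of Lemma \ref{l2} with a larger $\Lambda$.

Since $\ell/\log T\to\infty$, the terms with $|j|>\ell$ are at most $T^{-2}$ at all dates with probability tending to one. They change each retained $V_{k,q}$ by $o(\rho)$, which is absorbed in $r_k$ in \eqref{loc}. \qed

\subsection{Proofs of Theorem \ref{t3}(i) and Corollary \ref{c1}}

\begin{lemma}\label{l4}
Suppose Assumptions A and B$^\star$ hold, and fix $c_1>0$. There is $C$ such that, for large $T$, the event of Theorem \ref{t2} and the following statement hold together with probability at least $1-3\eta$. Let $I\subset[c_1T,T]$ be any interval of $M\ge C(s+\log T)$ dates on which slope $p$ equals a constant $y$ and all but at most $N-1$ slopes have at most $s$ jumps. Then every point of $\mathcal C_p(I)$ is within $C\sqrt{(s+\log T)\log T}/M$ of $y$.
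\end{lemma}

\begin{proof}
For $N\ge2$, the $N\times(N-1)$ matrices of rank $r<N-1$ form a smooth manifold of codimension $(N-r)(N-1-r)\ge2$. Such a manifold has zero capacity, so a Brownian motion with nonsingular covariance almost surely avoids it at positive times (see M\"orters and Peres, 2010, Ch.\ 8). By the invariance principle there is $c_0$ such that, with probability at least $1-\eta/2$,
\[
|x_t|\le1/c_0,\qquad\max_i|\det[x_{t,A},\iota_i]|\ge2c_0
\quad\text{for all }A\text{ and all }t\ge c_1T .
\]
For $N=1$ the determinant equals one. Take $\omega$ and $\Lambda$ from Lemma \ref{l2}. Then take $\delta$ so that, with probability at least $1-\eta/2$, all these determinants vary by at most $\min(\omega,c_0)$ over any $\delta T$ dates.

There are $O(T^4)$ configurations. By Lemma \ref{l2}, if $C_1$ is large, then with probability $1-o(1)$ every configuration with $\nu\ge C_1\log T$ for which $\Omega$ holds has at least $3\nu/4$ regular blocks. We work on these events and that of Theorem \ref{t2}.

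Given $I$, let $A$ contain the exceptional slopes, and put
\[
\nu=\lceil C_1(s+\log T)\rceil,\qquad\ell=\lfloor\delta M/((4J+7)\nu)\rfloor .
\]
For large $C$ we have $\ell\ge\max(L,1)$. Place $\nu$ blocks at the start of $I$, choose $i$ so that $\Omega$ holds, and take $b\in[2\Lambda^2/\ell,4\Lambda^2/\ell]$. At most $Ps\le\nu/4$ blocks contain a jump of a slope outside $A$. So at least $\nu/2$ blocks have $|V_k-y|\le b/2$.

Let $h=\sqrt{2\nu\log(2K/\eta)}$. For large $C_1$ we have $4bh/\nu<b/2$. Since $y$ is accepted, \eqref{slope} and monotonicity show that all points farther than $4bh/\nu$ from $y$ are rejected. Finally, $4bh/\nu\le C\sqrt{\nu\log T}/M$.
\end{proof}

For Theorem \ref{t3}(i), apply Lemma \ref{l4} to the two halves of $I$. If the constant in \eqref{snr} is large, their sets $\mathcal C_p$ are disjoint. Hence $\mathcal C_p(I)$ is empty. The claim on $\tilde S_p$ follows from this and Theorem \ref{t2}.

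For Corollary \ref{c1}, let $\tau$ be uniform and put $M=\lfloor\eta T/R_p\rfloor$, $I=[\tau,\tau+M)$ and $s=R_N/R_p$. With probability at least $1-3\eta$, we have $I\subset[\eta T,T]$ and slope $p$ is constant on $I$. By Markov's inequality, each slope $q\ge N$ has more than $s$ jumps in $I$ with probability at most $\eta$. Also $M/(s+\log T)\to\infty$. On the event of Lemma \ref{l4}, $\mathcal C_p(I)$ is nonempty, so it contains $\tilde\beta_{\tau,p}$. The error is then at most
\[
CT^{-1}\sqrt{R_p(R_N+R_p\log T)\log T},
\]
which is $O(\varepsilon_p\log T)$ when $R_p=O(R_{N+1})$. \qed

\subsection{Proofs of the Lower Bounds}

We take $\alpha=0$ and condition on the regressors. With time effects and i.i.d.\ normal $e_{it}$, the cross-sectional means omitted from \eqref{red} do not help: give the $\theta_t$ independent normal priors with variance tending to infinity.

Both proofs use one construction. Let $B$ be a set of $N$ regressors, let $q\notin B$, and let an interval $I$ be divided into cells of at most $\ell$ dates. Write $\underline t$ for the first date of the cell containing $t$. Define a path $h$ by
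\[
h_{t,q}=1,\qquad h_{t,B}=-X_{\underline t,B}^{-1}X_{\underline t,q}\qquad(t\in I),
\]
with all other entries zero. Then $X_th_t=(X_t-X_{\underline t})h_t$, so
\begin{equation}\label{cost}
\sum_t|X_th_t|^2\le Q\max_t|h_t|^2,\qquad
Q=\sum_{t\in I}|X_t-X_{\underline t}|^2,\qquad EQ\le C|I|\ell .
\end{equation}

\paragraph{Proof of Theorem \ref{t1}(ii).}
For each $q$, let $2^{j_q}$ be the largest power of two not exceeding $R_q$, and divide $(0,T]$ into $2^{j_q}$ equal cells. These partitions are nested. Give slope $q$ independent $\mathcal N(0,\sigma^2)$ values on its cells. This prior is supported on $\mathcal B$ and has nonrandom jump dates.

In a Gaussian linear model with design $\Phi$, the posterior variance of a linear form with coefficient vector $f$ is
\[
f'(\Phi'\Phi+\sigma^{-2}\mathrm{Id})^{-1}f=\max_{d\ne0}\frac{(f'd)^2}{|\Phi d|^2+|d|^2/\sigma^2}.
\]
Thus the posterior of $\beta_{\tau,p}$ is normal, and as $\sigma\to\infty$ its variance increases to at least
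\begin{equation}\label{post}
h_{\tau,p}^2\Big/\sum_t|X_th_t|^2
\end{equation}
for every path $h$ whose coordinates are constant on their cells. The path $h$ may depend on the regressors. A normal variable differs from any given number by more than half its standard deviation with probability above $1/2$. It therefore suffices to show, uniformly in $\tau>T/2$, that \eqref{post} can be made at least $c\varepsilon_p^2$ with probability at least $c$.

Let $q=\max(p,N+1)$. If $R_NR_q\le R_p$, let $h_{\cdot,p}$ be the indicator of the cell of slope $p$ containing $\tau$, with other coordinates zero. The denominator of \eqref{post} has mean at most $CT^2/R_p$, and Markov's inequality finishes this case.

If $R_NR_q>R_p$, then $R_q\ge2$. Indeed, for $p\le N$ this follows from $R_N\le R_p$, and for $p>N$ from $S_p\ge1$. In particular $q\le P$, and the cell $I$ of slope $q$ containing $\tau$ lies in $(T/2,T]$. Use the construction above with $B=\{1,\dots,N\}$ and the cells of slope $N$. The resulting path is admissible because the partitions are nested.

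Fix a matrix whose $N\times N$ minors are all nonzero. Let $\mathcal E$ be the event that $x_t$ stays in a small fixed ball around it for all $t>T/2$. By the invariance principle and the full support of Wiener measure, $\Pr(\mathcal E)\ge c$. On $\mathcal E$, Cramer's rule gives $|h_t|\le C$ and $|h_{\tau,p}|\ge c$. By \eqref{cost} and Markov's inequality, with probability at least $\Pr(\mathcal E)/2$ the ratio \eqref{post} is at least $cR_NR_q/T^2$. \qed

\medskip
For Remark \ref{mse}, choose $N+1$ slopes that are allowed to jump, including $p$. Give them independent $\mathcal N(0,\sigma^2)$ values at date $T$, and set all other values to zero. Almost surely $X_T$ has a null vector supported on these slopes with nonzero $p$th entry. So \eqref{post} is infinite at $\tau=T$.

\paragraph{Proof of Theorem \ref{t3}(ii).}
Divide the sample into cells of $\ell=\lceil2M/s\rceil\le3M/s$ dates. Choose $N$ slopes $B$ other than $p$ and give them independent $\mathcal N(0,\sigma^2)$ values on the cells. Set the remaining slopes other than $p$ to zero. These paths satisfy the restriction on jumps.

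Choose $m\ge cT/M$ disjoint intervals $I_1,\dots,I_m$ in $(T/2,T-M]$, each made of $\lceil M/\ell\rceil$ cells. Under the null hypothesis $Y$ is $\mathcal N(0,\Xi)$, where $\Xi=\mathrm{Id}+\sigma^2\Phi\Phi'$ is block diagonal across cells. Under the alternative $I_k$ it is $\mathcal N(\mu_k,\Xi)$, with $\mu_{k,t}=\zeta X_{t,p}\mathbf 1_{I_k}(t)$. Under the null hypothesis the likelihood ratios $\mathcal L_k$ are independent, with mean one and variance $e^{\lambda_k}-1$, where
\[
\lambda_k=\mu_k'\Xi^{-1}\mu_k=\min_d\big(|\mu_k-\Phi d|^2+|d|^2/\sigma^2\big).
\]

Use the construction above with $q=p$ and $I=I_k$. Since $|I_k|\le4M=o(T)$, the invariance principle shows that $\max_t|h_t|$ is bounded in probability, uniformly in $k$. By \eqref{cost},
\[
\lim_{\sigma\to\infty}\lambda_k\le\zeta^2\sum_t|X_th_t|^2=O_p(\zeta^2M^2/s).
\]
For large $T$ we have $\log m\ge\frac12(1-a)\log T$. Hence, if the constant in the bound on $\zeta$ is small and $\sigma$ is large, $\Pr(\lambda_k>\frac12\log m)\le\eta/2$ for all $k$.

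For indices with $\lambda_k>\frac12\log m$, use $E|\mathcal L_k-1|\le2$. For the others, use the variance bound. Averaging over the regressors gives
\[
E\Big|\frac1m\sum_k\mathcal L_k-1\Big|\le\eta+m^{-1/4}.
\]
The total variation distance between the null mixture and the alternative mixture is half the left side. It is thus at most $\eta$ for large $T$. \qed

\begin{thebibliography}{99}\small
\bibitem{} Bada, O., Kneip, A., Liebl, D., Mensinger, T., Gualtieri, J., and Sickles, R.~C. (2022). A wavelet method for panel models with jump discontinuities in the parameters. \emph{Journal of Econometrics} 226. arXiv:2109.10950.
\bibitem{} Bai, J., Lumsdaine, R.~L., and Stock, J.~H. (1998). Testing for and dating common breaks in multivariate time series. \emph{Review of Economic Studies} 65.
\bibitem{} Bally, V., and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
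\bibitem{} Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B} 80.
\bibitem{} Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. \emph{Journal of the Royal Statistical Society B} 76.
\bibitem{} Fryzlewicz, P. (2024). Robust narrowest significance pursuit: inference for multiple change-points in the median. \emph{Journal of Business and Economic Statistics} 42.
\bibitem{} Goldenshluger, A., and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics} 6.
\bibitem{} Huang, D., and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. \emph{Annals of Statistics} 48.
\bibitem{} Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35.
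\bibitem{} Kaddoura, Y. (2025). Estimating coefficient-by-coefficient breaks in panel data models. \emph{Journal of Econometrics} 249.
\bibitem{} Kejriwal, M., and Perron, P. (2008). The limit distribution of the estimates in cointegrated regression models with multiple structural changes. \emph{Journal of Econometrics} 146.
\bibitem{} M\"orters, P., and Peres, Y. (2010). \emph{Brownian Motion}. Cambridge University Press.
\bibitem{} Oka, T., and Perron, P. (2018). Testing for common breaks in a multiple equations system. \emph{Journal of Econometrics} 204.
\bibitem{} Phillips, P.~C.~B., Li, D., and Gao, J. (2017). Estimating smooth structural change in cointegration models. \emph{Journal of Econometrics} 196.
\bibitem{} Phillips, P.~C.~B., and Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20.
\bibitem{} Qian, J., and Su, L. (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused lasso. \emph{Journal of Econometrics} 191.
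\bibitem{} Saikkonen, P. (1991). Asymptotically efficient estimation of cointegration regressions. \emph{Econometric Theory} 7.
\bibitem{} Schweikert, K. (2022). Oracle efficient estimation of structural breaks in cointegrating regressions. \emph{Journal of Time Series Analysis} 43. arXiv:2001.07949.
\bibitem{} Stock, J.~H., and Watson, M.~W. (1993). A simple estimator of cointegrating vectors in higher order integrated systems. \emph{Econometrica} 61.
\end{thebibliography}

\end{document}
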